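# Second-Order Identification and Minimax Rates for Distributionally Robust Multi-source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-source unsupervised domain adaptation, Wang, Bühlmann and Guo identified the predictor with the best worst-case reward as a weighted average of the source regression functions. They estimated it from fitted source models with error $\delta$. Their rates require a fixed number of linearly independent sources, and their guarantee for the reward is of first order in $\delta$. We show that the first-order loss occurs even with the true weights, and that different weights avoid it. For arbitrary inexact source models, the weights that solve a non-symmetric variational inequality lose at most $\delta^2$ in worst-case reward. The earlier identification theorem is the case $\delta=0$. The resulting estimator improves the earlier rate, needs no eigenvalue condition, and depends only logarithmically on the number of sources. We also prove matching lower bounds for black-box source models. For a fixed number of sources, they determine the minimax rates of both the reward and the estimation error. Under explicit sample-size conditions, they determine the minimax rate of the reward for every convex set of prior weights, in terms of its Gaussian width and its $\ell_1$ diameter.

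## 1. Introduction

A prediction model is often deployed in a population from which no outcomes have been collected. When labeled data come from several other populations, one can ask for a model that performs well under every mixture of their outcome mechanisms. Such a model has to be assembled from fitted source models, which are usually produced by machine learning and converge slowly. This paper determines how much of their error must be passed on to the robust model.

We work in the multi-source unsupervised domain adaptation setting of Wang, Bühlmann and Guo [18]. There are $L$ independent source samples. The $l$-th consists of $n_l\ge n$ independent copies of

$$X\sim \mathbf P^{(l)}_X,\qquad Y=f^{(l)}(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0 . \tag{1.1}$$

We also observe $N$ independent covariate vectors from the target law $\mathbf Q_X$, without labels. Prior information on the target mixture is a nonempty closed convex subset $\mathcal H$ of the simplex $\Delta^L$.

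### 1.1. Our results and contribution

Theorem 2.1 of [18] identifies the robust model as $f^*=\sum_l q_l^*f^{(l)}$. Here $q^*$ minimizes $q^\top\Gamma q$ over $\mathcal H$, and $\Gamma$ is the Gram matrix of the $f^{(l)}$ in $L_2(\mathbf Q_X)$.

Let $M\ge1$ be the scale of the source models. Let $\delta\le 1$ and $\eta\le1$ be the errors of the fitted source models and density ratios. Theorem 4.2 of [18] bounds the error of a bias-corrected estimator of $f^*$ by a multiple of

$$\delta+M\min\Big\{\delta^2+M\delta\eta+\frac{M}{\sqrt n}+\frac{M^2}{\sqrt N},\ \rho_{\mathcal H}\Big\}, \tag{1.2}$$

where $\rho_{\mathcal H}$ is the Euclidean diameter of $\mathcal H$. The multiple is polynomial in $L$ and in $1/\lambda_{\min}(\Gamma)$. The resulting bound on the reward is linear in (1.2), and no lower bound is given.

We study the *reward gap*, the amount by which the worst-case reward of a predictor falls short of the optimum. It dominates the squared distance to $f^*$. Our contributions are as follows.

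- **Identification.** Theorem 2.1 extends the identification theorem to arbitrary inexact source models, with reward gap at most $\delta^2$. Proposition 2.1 shows that the true, plug-in and bias-corrected weights of [18] can all have gap at least $M\delta/4$.

- **Estimation.** Theorem 4.1 improves (1.2) under weaker assumptions. It allows singular $\Gamma$ and exponentially many sources, and its bound on the reward gap is of second order in the nuisance errors.

- **Optimality.** Theorem 4.2 gives the minimax rates of both losses for $\mathcal H=\Delta^L$ and fixed $L$, at all sample sizes. Theorem 4.3 shows, under explicit conditions on $n$ and $N$, that the minimax reward gap for every $\mathcal H$ is of order
$$\delta^2+M D_{\mathcal H}\,\delta\eta+\frac{M w_{\mathcal H}}{\sqrt n}.$$
Here $D_{\mathcal H}$ is the $\ell_1$ diameter of $\mathcal H$, $w_{\mathcal H}$ is its Gaussian width, and the constants are universal.

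### 1.2. Related works

*Maximin effects and conditional group DRO.* The minimum-norm representation originates in the linear theory of [14, 2], and debiased Gram matrices are used in [7, 18]. The closest later work is by Guo, Wang, Hu and Bach [8]. They estimate the risk by a doubly robust method, as we do, for a parametric classifier with cross-entropy loss. They obtain a preliminary fourth-root rate and a faster rate for its parameter. The extensions in [20, 19] use labeled target data or different uncertainty sets. Nonparametric group-robust algorithms appear in [16, 6]. To our knowledge, none of these works gives a second-order reward bound for an aggregate of black-box source models, or the corresponding minimax rates.

*Multiple-source adaptation and online learning.* Choosing the weights of source predictors by Brouwer's theorem is an idea of Mansour, Mohri and Rostamizadeh [13]; see also [9]. They consider density-weighted predictors and mixtures of the source distributions. Theorem 2.1 applies their idea with the target covariate law held fixed. Our iteration is online gradient descent [22] against an approximate best response, as in [3]. Its output solves an expected variational inequality in the sense of [21].

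*Structure-agnostic estimation.* Second-order nuisance errors are the aim of double machine learning [4, 5]. Our minimax formulation follows [1, 10], and our lower bound for the term $\delta\eta$ adapts the mixture construction of [15]. Those lower bounds concern scalar functionals. Here the estimand is a function, and the loss depends on the geometry of $\mathcal H$.

### 1.3. Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mathbf Q_X)$, and $\|\cdot\|_4$ for the $L_4(\mathbf Q_X)$ norm. Vector norms are $|\cdot|_1$ and $|\cdot|_2$. The largest absolute entry of a matrix $A$ is $\|A\|_{\max}$, and $\Pi_{\mathcal H}$ is the Euclidean projection onto $\mathcal H$. We put $[m]=\{1,\dots,m\}$ and $f_q=\sum_l q_lf^{(l)}$, and define $g_q$ in the same way for functions $g^{(l)}$. With $G\sim N(0,I_L)$, let

$$D_{\mathcal H}=\max_{q,q'\in\mathcal H}|q-q'|_1\le2,\qquad w_{\mathcal H}=\mathbb E\max_{q\in\mathcal H}q^\top G .$$

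The symbols $\lesssim$ and $\asymp$ hide universal constants only.

## 2. Robust Prediction Models: Definition and Identification

### 2.1. The robust model and the reward gap

Let the target have covariate law $\mathbf Q_X$ and conditional law $\sum_l q_l\mathbf P^{(l)}_{Y|X}$. The reward $\mathbb E[Y^2-(Y-f(X))^2]$ of [18] is then

$$R_q(f)=2\langle f_q,f\rangle-\|f\|^2=\|f_q\|^2-\|f-f_q\|^2 .$$

The worst-case reward is $V(f)=\min_{q\in\mathcal H}R_q(f)$.

Let $f^*=f_{q^*}$ be the element of smallest norm in $\{f_q:q\in\mathcal H\}$. Its optimality condition is $\langle f_q-f^*,f^*\rangle\ge0$ for all $q\in\mathcal H$. This gives $V(f^*)=\|f^*\|^2$ and

$$\|f_q\|^2-\|f^*\|^2\ge\|f_q-f^*\|^2,\qquad q\in\mathcal H. \tag{2.1}$$

Put $\mathcal E_q(f)=\|f^*\|^2-R_q(f)$, which is convex in $f$. The reward gap satisfies

$$\operatorname{Gap}(f):=V(f^*)-V(f)=\max_{q\in\mathcal H}\mathcal E_q(f)\ \ge\ \mathcal E_{q^*}(f)=\|f-f^*\|^2 . \tag{2.2}$$

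In particular, $f^*$ maximizes $V$ over all of $L_2(\mathbf Q_X)$.

### 2.2. Identification from inexact source models

Let $g^{(1)},\dots,g^{(L)}\in L_2(\mathbf Q_X)$ be any working models. They may be fitted by machine learning or taken from a misspecified class. In place of $\Gamma$ we use the generally non-symmetric matrix

$$A_{lk}=\langle f^{(l)},g^{(k)}\rangle .$$

**Theorem 2.1.** *Suppose that $\max_l\|g^{(l)}-f^{(l)}\|\le\delta$. There exists $p\in\mathcal H$ such that*

$$(q-p)^\top Ap\ge0\qquad\text{for all }q\in\mathcal H, \tag{2.3}$$

*and every such $p$ satisfies*

$$\|g_p-f^*\|^2\le\operatorname{Gap}(g_p)=\|g_p-f_p\|^2-\big(\|f_p\|^2-\|f^*\|^2\big)\le\delta^2 . \tag{2.4}$$

*If a convex class $\mathcal F$ contains every $g^{(l)}$, then each maximizer of $V$ over $\mathcal F$ has gap at most $\delta^2$ and lies within $\delta$ of $f^*$.*

For $g^{(l)}=f^{(l)}$ we have $A=\Gamma$, and (2.3) characterizes the minimizers of $q^\top\Gamma q$. The theorem then reduces to Theorem 2.1 of [18]. In general, (2.3) says that $p$ is a least favorable mixture for the predictor $g_p$ that is actually deployed. The bound does not involve $L$, the scale of the models or the spectrum of $\Gamma$. The case $L=1$ shows that its constant is sharp.

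### 2.3. Comparison of aggregation weights

The plug-in and bias-corrected weights of [18] minimize quadratic forms over $\mathcal H$. With the fitted models held fixed and the density ratios known, their matrices have expectations

$$\Sigma_{lk}=\langle g^{(l)},g^{(k)}\rangle\qquad\text{and}\qquad A+A^\top-\Sigma .$$

**Proposition 2.1.** *Let $\mathcal H=\Delta^2$ and $0<\delta\le M/2$, and let $e_1,e_2$ be orthonormal functions. Take $f^{(1)}=Me_1$, $g^{(1)}=(M-\delta)e_1$ and $f^{(2)}=g^{(2)}=Me_2$. If $q$ minimizes the quadratic form of $\Gamma$, of $\Sigma$, or of $A+A^\top-\Sigma$, then*

$$\operatorname{Gap}(g_q)\ge M\delta/4 .$$

Here $\Gamma=M^2I_2$, so the loss is not caused by poor conditioning. Nor can a better estimate of $q^*$ remove it. The function $V$ has a kink at $f^*$, and the weights have to offset the errors of the working models to keep the source rewards balanced.

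## 3. Algorithms: One-Sided Bias Correction

From now on, $g^{(l)}$ is a fitted source model and $\widehat\omega^{(l)}$ is an estimate of $\omega^{(l)}=d\mathbf Q_X/d\mathbf P_X^{(l)}$. Both are trained on separate data and treated as fixed. Since both losses are convex, the upper bounds extend to an average over swapped sample splits.

### 3.1. Main idea

Write $A=\Sigma+\Lambda$, where $\Lambda_{lk}=\langle f^{(l)}-g^{(l)},g^{(k)}\rangle$. We estimate $A$ by $\widehat A=\widehat\Sigma+\widehat\Lambda$, with

$$\begin{aligned}
\widehat\Sigma_{lk}&=\operatorname*{ave}_{j\in[N]}\ g^{(l)}(X_j^{\mathbf Q})\,g^{(k)}(X_j^{\mathbf Q}),\\
\widehat\Lambda_{lk}&=\operatorname*{ave}_{i\in[n_l]}\ \widehat\omega^{(l)}(X_i^{(l)})\,\big\{Y_i^{(l)}-g^{(l)}(X_i^{(l)})\big\}\,g^{(k)}(X_i^{(l)}).
\end{aligned} \tag{3.1}$$

The average is either the sample mean or the median of the means of $K$ disjoint blocks of equal, maximal size [12]. The estimator of [18] uses $\widehat\Sigma+\widehat\Lambda+\widehat\Lambda^\top$. We keep only one of its two correction terms, so the sites exchange the same kind of summary statistics.

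### 3.2. Algorithm

The matrix $\widehat A$ need not be positive semidefinite. We therefore solve (2.3) only on average, which is enough by convexity.

**Algorithm 1.** The inputs are the data, the fitted models, $\mathcal H$ and a tolerance $\gamma>0$.

1. Compute $\widehat A$ by (3.1) and choose any $p_1\in\mathcal H$. If $\widehat A=0$, return $g_{p_1}$.
2. Set $T=\lceil 2L\|\widehat A\|_{\max}^2/\gamma^2\rceil$ and $\beta=\sqrt{2/(LT)}\,/\,\|\widehat A\|_{\max}$.
3. For $t\in[T]$, set $p_{t+1}=\Pi_{\mathcal H}(p_t-\beta\widehat Ap_t)$.
4. Return $\widehat f=g_{\bar p}$, where $\bar p=T^{-1}\sum_{t=1}^Tp_t$.

## 4. Theoretical Justification

We use the following conditions, for every $l\in[L]$.

**Assumption 1.** The noise satisfies $\mathbb E[\varepsilon^2\mid X]\le\sigma^2$.

**Assumption 2.** We have $\|f^{(l)}\|_4\le M$, $\|g^{(l)}\|_4\le M$ and $\|g^{(l)}-f^{(l)}\|_4\le\delta$.

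**Assumption 3.** We have $B^{-1}\le\omega^{(l)}\le B$ and $\|\widehat\omega^{(l)}-\omega^{(l)}\|_4\le\eta$.

These are the assumptions of [18], except that $L$ is not fixed and $\Gamma$ may be singular. Our $M$ corresponds to their $M+\delta_n$. If the fitted models meet the assumptions only with high probability, that failure probability is added to $\alpha$ below.

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold. Let $\alpha\in(0,1)$ and $K=\lceil8\log(2L^2/\alpha)\rceil\le\min\{n,N\}$. Run Algorithm 1 with medians of $K$ block means, and define*

$$\mathrm{Err}=C_B\Big\{M\delta\eta+M(\sigma+\sigma\eta+\delta)\sqrt{K/n}+M^2\sqrt{K/N}\Big\},$$

*where $C_B$ depends only on $B$. With probability at least $1-\alpha$,*

$$\operatorname{Gap}(\widehat f)\le\delta^2+2\gamma+2D_{\mathcal H}\,\mathrm{Err}, \tag{4.1}$$

$$\|\widehat f-f^*\|\le\delta+\sqrt{2\gamma}+\min\Big\{\sqrt{2D_{\mathcal H}\,\mathrm{Err}},\ \sqrt{\frac{L}{\lambda_{\min}(\Gamma)}}\,\mathrm{Err},\ MD_{\mathcal H}\Big\}. \tag{4.2}$$

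*The middle term is infinite when $\Gamma$ is singular.*

Since $\lambda_{\min}(\Gamma)\le M^2$ and $D_{\mathcal H}\le\sqrt L\rho_{\mathcal H}$, the bound (4.2) with $\gamma\le\delta^2$ implies (1.2). It removes the term $M\delta^2$. It also replaces the factor $M/\lambda_{\min}(\Gamma)$ in the proof of (1.2) by $\lambda_{\min}(\Gamma)^{-1/2}$, and it has exponential tails.

The larger gain is in (4.1). Suppose that $M$ and $L$ are bounded, $N\ge n$, and $\delta,\eta\lesssim n^{-1/4}$. The reward gap is then $O_{\mathbb P}(n^{-1/2})$ for $\gamma=n^{-1/2}$. By Proposition 2.1, the weights estimated in [18] can have gap of order $n^{-1/4}$.

### 4.1. Minimax rates without prior information

For the rest of the section let $n_l=n$, $0<\delta\le1\le M$ and $0\le\eta\le1$. Call the fitted models *admissible* if $|g^{(l)}|\le M$ and $0\le\widehat\omega^{(l)}\le2$ for all $l$. Let $\mathcal P(g,\widehat\omega)$ consist of all $(\mathbf Q_X,\mathbf P^{(1)},\dots,\mathbf P^{(L)})$ that satisfy Assumptions 2 and 3 with $B=2$ and, for all $l$,

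$$|f^{(l)}|\le M,\qquad \mathbb E_{\mathbf P^{(l)}}\big[\exp\{(Y-g^{(l)}(X))^2/8\}\mid X\big]\le2 . \tag{4.3}$$

Define

$$\mathfrak M_{\rm gap}(\mathcal H)=\sup_{g,\widehat\omega}\ \inf_{\widehat f}\ \sup_{\mathcal P(g,\widehat\omega)}\mathbb E\operatorname{Gap}(\widehat f),$$

where the first supremum is over admissible fitted models. Define $\mathfrak M_{\rm est}(\mathcal H)$ in the same way with the loss $\|\widehat f-f^*\|^2$. The infimum is over all estimators. They may know $g,\widehat\omega,M,\delta,\eta$, and they need not be weighted averages.

**Theorem 4.2.** *Let $L\ge2$ and $n,N\ge1$, and put*

$$s=\min\Big\{\delta,\ \delta\eta+\sqrt{\frac{\log L}{n}}\Big\},\qquad r=\min\Big\{\frac1{\sqrt N},\ \eta+\frac1{\sqrt{Ln}}\Big\}.$$

*Then*

$$\delta^2+Ms+M^2r\ \lesssim\ \mathfrak M_{\rm gap}(\Delta^L)\ \lesssim\ \delta^2+Ms+M^2r\sqrt{\log L},$$

$$\delta^2+Ms+M^2r^2\ \lesssim\ \mathfrak M_{\rm est}(\Delta^L)\ \lesssim\ \delta^2+Ms+M^2\min\big\{Lr^2,\ r\sqrt{\log L}\big\}.$$

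For fixed $L$, which is the setting of [18], both rates are determined up to constants. For arbitrary $L$, they are determined whenever $\log L\le n\delta^2$ and $N\ge M^2n$. Both are then of order

$$\delta^2+M\delta\eta+M\sqrt{\log L/n}.$$

The upper bounds are attained by Algorithm 1 with sample means, with two adjustments that correspond to the two minima. If $s=\delta$, we set $\widehat\Lambda=0$. If $r<N^{-1/2}$, we estimate $\Sigma$ from the reweighted source covariates:

$$\widehat\Sigma_{lk}=\frac1{Ln}\sum_{j=1}^L\sum_{i=1}^n\big(\widehat\omega^{(j)}g^{(l)}g^{(k)}\big)(X_i^{(j)}). \tag{4.4}$$

### 4.2. Minimax rates with prior information

**Theorem 4.3.** *Suppose that $ML\le n\delta^2$ and $N\ge M^2Ln$. For every nonempty closed convex $\mathcal H\subseteq\Delta^L$,*

$$\mathfrak M_{\rm gap}(\mathcal H)\ \asymp\ \delta^2+MD_{\mathcal H}\,\delta\eta+\frac{Mw_{\mathcal H}}{\sqrt n}.$$

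*The rate is attained by Algorithm 1 with sample means in (3.1) and any $\gamma\le\delta^2$.*

Prior information thus reduces the nuisance bias through $D_{\mathcal H}$ and the effect of label noise through $w_{\mathcal H}$. Table 1 gives examples for $L\ge2$.

| Prior set $\mathcal H$ | Order of $D_{\mathcal H}$ | Order of $w_{\mathcal H}$ |
|---|---|---|
| $\Delta^L$ | $1$ | $\sqrt{\log L}$ |
| All weights at most $1/k$, for an integer $k\le L/2$ | $1$ | $\sqrt{\log(eL/k)}$ |
| An $(L-1)$-dimensional ball of radius $\rho$ inside $\Delta^L$ | $\rho\sqrt L$ | $\rho\sqrt L$ |

*Table 1. The two quantities that govern the minimax reward gap.*

We do not determine the exact dependence on $L$ of the terms involving $r$, or the rate for general $\mathcal H$ outside the conditions of Theorem 4.3. The lower bounds concern least favorable black-box models, so further structure such as smoothness may permit faster rates.

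## References

1. Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
2. Bühlmann, P. and Meinshausen, N. (2016). Magging: maximin aggregation for inhomogeneous large-scale data. *Proc. IEEE* **104**, 126–135.
3. Chen, R., Lucier, B., Singer, Y. and Syrgkanis, V. (2017). Robust optimization for non-convex objectives. *NeurIPS* **30**.
4. Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* **21**, C1–C68.
5. Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Ann. Statist.* **51**, 879–908.
6. Freni, F., Fries, A., Kühne, L., Reichstein, M. and Peters, J. (2025). Maximum risk minimization with random forests. arXiv:2512.10445.
7. Guo, Z. (2020). Statistical inference for maximin effects: identifying stable associations across multiple studies. arXiv:2011.07568.
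8. Guo, Z., Wang, Z., Hu, Y. and Bach, F. (2025). Statistical analysis of conditional group distributionally robust optimization with cross-entropy loss. arXiv:2507.09905.
9. Hoffman, J., Mohri, M. and Zhang, N. (2018). Algorithms and theory for multiple-source adaptation. arXiv:1805.08727.
10. Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
11. Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
12. Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* **19**, 1145–1190.
13. Mansour, Y., Mohri, M. and Rostamizadeh, A. (2008). Domain adaptation with multiple sources. *NeurIPS* **21**.
14. Meinshausen, N. and Bühlmann, P. (2015). Maximin effects in inhomogeneous large-scale data. *Ann. Statist.* **43**, 1801–1830.
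15. Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3**, 1305–1321.
16. Thudi, A. and Maddison, C. J. (2024). MixMax: distributional robustness in function space via optimal data mixtures. arXiv:2406.01477.
17. Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
18. Wang, Zhenyu, Bühlmann, P. and Guo, Z. (2023). Distributionally robust learning for multi-source unsupervised domain adaptation. arXiv:2309.02211.
19. Wang, Zirui, Guo, Z., Wang, T. and Liu, M. (2026). Multi-source domain adaptation via alignment-guided distributionally robust learning. arXiv:2612.14326.
20. Xiong, X., Guo, Z. and Cai, T. (2026). Guided uncertainty-aware robust domain transfer. arXiv:2609.35654.
21. Zhang, B. H., Anagnostides, I., Tewolde, E., Berker, R. E., Farina, G., Conitzer, V. and Sandholm, T. (2025). Expected variational inequalities. arXiv:2502.18605.
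22. Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A. Proofs

We abbreviate $D=D_{\mathcal H}$ and $w=w_{\mathcal H}$. Lemmas are stated where they are first needed and proved in Appendix B.

### A.1. Proof of Theorem 2.1

For $p,q\in\mathcal H$ we have $R_q(g_p)=R_p(g_p)-2(p-q)^\top Ap$ and $R_p(g_p)=\|f_p\|^2-\|g_p-f_p\|^2$. Hence

$$\mathcal E_q(g_p)=\|g_p-f_p\|^2-\big(\|f_p\|^2-\|f^*\|^2\big)+2(p-q)^\top Ap . \tag{A.1}$$

By Brouwer's theorem, the continuous map $p\mapsto\Pi_{\mathcal H}(p-Ap)$ has a fixed point in $\mathcal H$. Its fixed points are exactly the solutions of (2.3).

For such a solution, the last term of (A.1) has maximum zero over $q\in\mathcal H$, attained at $q=p$. This proves the equality in (2.4). The inequalities follow from (2.1), (2.2) and $\|g_p-f_p\|\le\delta$. Finally, $g_p\in\mathcal F$, so a maximizer of $V$ over $\mathcal F$ has gap at most $\operatorname{Gap}(g_p)$. Its distance to $f^*$ is then bounded by (2.2). ∎

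### A.2. Proof of Proposition 2.1

For $f=M(x_1e_1+x_2e_2)$ we have $V(f)=M^2\{2\min(x_1,x_2)-x_1^2-x_2^2\}$, and $V(f^*)=M^2/2$. Thus

$$\operatorname{Gap}(f)=M^2\big\{(x_1-\tfrac12)^2+(x_2-\tfrac12)^2+|x_1-x_2|\big\}.$$

Put $u=\delta/M\le1/2$. Each of the three matrices has the form $M^2\operatorname{diag}(c,1)$, with $c=1$, $c=(1-u)^2$ and $c=1-u^2$, respectively. The minimizing weight is $q=(1,c)/(1+c)$, so $g_q$ has $(x_1,x_2)=(1-u,c)/(1+c)$. In all three cases $|1-u-c|\ge u(1-u)\ge u/2$ and $1+c\le2$. Therefore $|x_1-x_2|\ge u/4$. ∎

### A.3. Proof of Theorem 4.1

**Lemma 1.** *For any matrix $\widehat A$ and every $q\in\mathcal H$, the output of Algorithm 1 satisfies*

$$\mathcal E_q(\widehat f)\le\delta^2+2\gamma+\sup_{p\in\mathcal H}\Big\{2(p-q)^\top(A-\widehat A)p-\|f_p-f^*\|^2\Big\}.$$

Suppose first that $\|\widehat A-A\|_{\max}\le\mathrm{Err}$. Then $|(p-q)^\top(A-\widehat A)p|\le|p-q|_1\mathrm{Err}$. Lemma 1 and (2.2) give (4.1) and the first bound in (4.2).

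For $q=q^*$, put $x=|p-q^*|_2$. The expression in braces is at most

$$2\sqrt L\,\mathrm{Err}\,x-\lambda_{\min}(\Gamma)x^2\le L\,\mathrm{Err}^2/\lambda_{\min}(\Gamma),$$

which gives the second bound. The third follows from $\|g_{\bar p}-f^*\|\le\delta+\|f_{\bar p}-f_{q^*}\|\le\delta+MD$.

It remains to bound $\widehat A-A$. Fix $l,k$ and put $v=f^{(l)}-g^{(l)}$. Omitting the index $l$ on the density ratios, the summand in $\widehat\Lambda_{lk}$ equals

$$\omega(\varepsilon+v)g^{(k)}+(\widehat\omega-\omega)\varepsilon g^{(k)}+(\widehat\omega-\omega)vg^{(k)} . \tag{A.2}$$

A change of measure and Hölder's inequality give the following bounds under $\mathbf P^{(l)}$.

- The first term has mean $\Lambda_{lk}$ and second moment at most $B(\sigma^2+\delta^2)M^2$.
- The second has mean zero and second moment at most $B\sigma^2\eta^2M^2$.
- The third has first absolute moment at most $BM\delta\eta$.

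The summand in $\widehat\Sigma_{lk}$ has mean $\Sigma_{lk}$ and second moment at most $M^4$.

A source block has at least $n/(2K)$ observations, and a target block has at least $N/(2K)$. Apply Markov's inequality to the block mean of the third term of (A.2), and Chebyshev's inequality to the other block means. For large enough $C_B$, each block mean in (3.1) is within $\mathrm{Err}/2$ of $\Lambda_{lk}$ or $\Sigma_{lk}$ with probability at least $3/4$.

By Hoeffding's inequality, a median fails this bound with probability at most $e^{-K/8}$. A union bound over the $2L^2$ medians completes the proof. ∎

### A.4. Proof of the upper bounds in Theorems 4.2 and 4.3

Take $\gamma\le\delta^2$. For $p\in\mathcal H$, put $h_p=g_p-g_{q^*}$. Since $\|h_p\|\le\|f_p-f^*\|+2\delta$,

$$\|f_p-f^*\|^2\ge\tfrac12\|h_p\|^2-4\delta^2 . \tag{A.3}$$

The next lemma uses this quadratic term, in the manner of the offset bounds of [11]. Let $\mathcal S$ be the set of functions in the span of the $g^{(l)}$ that are bounded by $2M$. It contains every $h_p$.

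**Lemma 2.** *For each $k\in[L]$, let $(X_{ki},W_{ki})$, $i\in[m]$, be independent pairs. Suppose that $X_{ki}$ has density at most $2$ with respect to $\mathbf Q_X$, and that $\mathbb E[W_{ki}^4\mid X_{ki}]\le b^4$. Put*

$$\xi_k(h)=\frac1m\sum_{i=1}^m\big\{W_{ki}h(X_{ki})-\mathbb E\,W_{ki}h(X_{ki})\big\}.$$

*Then, under any dependence across $k$,*

$$\mathbb E\max_k\sup_{h\in\mathcal S}\big\{|\xi_k(h)|-\|h\|^2/8\big\}\lesssim b(b+M)L/m .$$

**Theorem 4.2.** By (4.3), the summands of $\widehat\Lambda_{lk}$ have sub-Gaussian norm $\lesssim M$. By (A.2), their bias is at most $2M\delta\eta$. The sub-Gaussian maximal inequality gives

$$\mathbb E\|\widehat\Lambda-\Lambda\|_{\max}\lesssim M\delta\eta+M\sqrt{\log L/n}.$$

The alternative $\widehat\Lambda=0$ has error at most $M\delta$. The choice made in Section 4.1 therefore has expected error $\lesssim Ms$.

Similarly, the target average has $\mathbb E\|\widehat\Sigma-\Sigma\|_{\max}\lesssim M^2\sqrt{\log L/N}$. The estimator (4.4) has expected error $\lesssim M^2\eta+M^2\sqrt{\log L/(Ln)}$. Lemma 1 now proves the bound on $\mathfrak M_{\rm gap}$. By (2.2), the same bound holds for $\mathfrak M_{\rm est}$.

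For the remaining bound, use Lemma 1 with $q=q^*$, and treat $\widehat\Lambda$ as before. For the target average, define $\xi_k$ as in Lemma 2 with $W_{ki}=g^{(k)}(X_i^{\mathbf Q})$ and $m=N$, and put $\eta'=0$. For (4.4), use the pooled source covariates with $W=\widehat\omega^{(j)}g^{(k)}$ and $m=Ln$, and put $\eta'=\eta$. In both cases we may take $b=2M$, and

$$\begin{aligned}
2\big|(p-q^*)^\top(\widehat\Sigma-\Sigma)p\big|
&\le2\max_k|\xi_k(h_p)|+4M\eta'\|h_p\|\\
&\le2\max_k\big\{|\xi_k(h_p)|-\|h_p\|^2/8\big\}+16M^2\eta'^2+\tfrac12\|h_p\|^2 .
\end{aligned}$$

By (A.3) and Lemma 2,

$$\mathbb E\|\widehat f-f^*\|^2\lesssim\delta^2+Ms+M^2(\eta'^2+L/m).$$

In either case $\eta'^2+L/m\le Lr^2$. ∎

**Theorem 4.3.** In Lemma 1, split $A-\widehat A$ into the target error, the bias and the source noise.

*Target error.* We have $2(g_p-g_q)g_p=g_p^2-g_q^2+(g_p-g_q)^2$. Apply symmetrization and the contraction inequality to each of the three terms, and then replace the random signs by standard Gaussians $G_j$. This gives

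$$\mathbb E\sup_{p,q\in\mathcal H}(p-q)^\top(\Sigma-\widehat\Sigma)p\ \lesssim\ M\,\mathbb E\sup_{p\in\mathcal H}\frac1N\sum_{j=1}^NG_j\,g_p(X_j^{\mathbf Q}).$$

Given the covariates, the average on the right equals $p^\top G'$, where $G'$ is a centered Gaussian vector with covariance at most $(LM^2/N)I_L$. Add an independent centered Gaussian vector that completes the covariance to $(LM^2/N)I_L$. By Jensen's inequality, the right side is at most $M^2\sqrt{L/N}\,w\le Mw/\sqrt n$.

*Bias.* By (A.2), $|(p-q)^\top(\Lambda-\mathbb E\widehat\Lambda)p|\le2MD\delta\eta$.

*Source noise.* Define $\xi_l$ as in Lemma 2 from the $l$-th source sample, with $W=\widehat\omega^{(l)}(X)\{Y-g^{(l)}(X)\}$. By (4.3) we may take $b\lesssim1$. Then

$$(p-q)^\top(\mathbb E\widehat\Lambda-\widehat\Lambda)p=\sum_l(q_l-p_l)\,\xi_l(g_{q^*})+\sum_l(q_l-p_l)\,\xi_l(h_p).$$

We use Talagrand's comparison inequality [17, Section 8.6]. It states that a centered process indexed by $\mathcal T\subset\mathbb R^L$, whose increments have sub-Gaussian norm at most $\kappa|t-t'|_2$, has expected supremum $\lesssim\kappa\,\mathbb E\sup_{t\in\mathcal T}t^\top G$.

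The variables $\xi_l(g_{q^*})$ are independent and centered, with sub-Gaussian norm $\lesssim M/\sqrt n$. Taking $\mathcal T=\mathcal H-\mathcal H$ shows that the first sum has expected supremum $\lesssim Mw/\sqrt n$.

By (A.3), twice the second sum minus $\|f_p-f^*\|^2$ is at most

$$4\max_l\big\{|\xi_l(h_p)|-\|h_p\|^2/8\big\}+4\delta^2 .$$

By Lemma 2, its expected supremum is $\lesssim ML/n+\delta^2\lesssim\delta^2$. Adding these bounds proves the claim. ∎

### A.5. Proof of the lower bounds in Theorems 4.2 and 4.3

We bound the terms separately and use $\mathfrak M_{\rm gap}\ge\mathfrak M_{\rm est}$. All covariate spaces below are finite, so they embed in any Euclidean space. We always take $\widehat\omega^{(l)}\equiv1$.

Unless stated otherwise, $\mathbf P_X^{(l)}=\mathbf Q_X$ and the noise is standard normal. If $|f^{(l)}-g^{(l)}|\le1$, the expectation in (4.3) is then at most $\sqrt{4/3}\,e^{1/6}<2$.

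**Step 1: $\mathfrak M_{\rm est}(\mathcal H)\ge\delta^2/2$ for every $\mathcal H$.**

Let $X$ be uniform on $[2Ln]$. Take $g^{(l)}=0$ and $f^{(l)}(x)=\delta\zeta_x$ for all $l$, where the $\zeta_x$ are independent uniform signs. Then $f^*(x)=\delta\zeta_x$. At least half of the points carry no labeled observation. At each of them the posterior of $\zeta_x$ is uniform, so the posterior squared error is at least $\delta^2$.

**Step 2: $\mathfrak M_{\rm est}(\mathcal H)\gtrsim MD\delta\eta$ for every $\mathcal H$.**

By Step 1 we may assume that $MD\eta>\delta$. Choose $\nu\in\{\pm1\}^L$ such that $\{\nu^\top q:q\in\mathcal H\}$ is an interval of length $D$, and let $t_0$ be its midpoint. Put $c_l=(\nu_l-t_0)/2$. Then $|c_l|\le1$, and $c^\top q$ ranges over $[-D/4,D/4]$. Set

$$a=\frac M2,\qquad\delta_0=\frac\delta8,\qquad\eta_0=\frac\eta2,\qquad b^2=\frac{M\delta\eta}{16D}.$$

The inequalities $MD\eta>\delta$ and $D\le2$ give $\delta_0\le b\le M/4$.

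Let $\mathbf Q_X$ be the uniform law of $X=(U,S,Z)\in[m]\times\{\pm1\}^2$, with $m=(Ln)^2$. Take $g^{(l)}=a+c_lbZ$. For $\theta\in\{\pm1\}$ and $\zeta\in\{\pm1\}^m$, put $\chi=\zeta_US$ and define source $l$ by

$$\frac{d\mathbf P_X^{(l)}}{d\mathbf Q_X}=1+\eta_0\chi,\qquad Y=g^{(l)}(X)+W,\qquad W\in\{\pm1\},\qquad\mathbb E[W\mid X]=\theta c_l\delta_0(\chi-\eta_0).$$

Then $\omega^{(l)}\in[2/3,2]$, $|\omega^{(l)}-1|\le\eta$, $|f^{(l)}-g^{(l)}|\le3\delta/16$ and $|f^{(l)}|\le M$. These laws therefore belong to $\mathcal P(g,\widehat\omega)$.

The density of $(X,W)$ with respect to the uniform law is

$$1+\chi\big\{\eta_0+\theta c_l\delta_0(1-\eta_0^2)W\big\}.$$

In particular, $U$ is uniform. Give $\zeta$ the uniform prior. When the $Ln$ source values of $U$ are distinct, the mixture likelihood equals one for both values of $\theta$. A repeated value has probability at most $(Ln)^2/(2m)=1/2$. The law of the target sample does not depend on $(\theta,\zeta)$. The two mixtures are thus within $1/2$ in total variation.

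Next, $f_q=a+(c^\top q)h$, where $h=bZ+\theta\delta_0(\chi-\eta_0)$. We have

$$\langle a,h\rangle=-\theta a\delta_0\eta_0=-\theta Db^2/2,\qquad\|h\|^2=b^2+\delta_0^2(1+\eta_0^2)\le9b^2/4 .$$

Hence $f^*=a+\theta th$ with $t=\min\{D/4,\ Db^2/(2\|h\|^2)\}\ge2D/9$, and $t$ does not depend on $(\theta,\zeta)$. Projecting onto $Z$ gives

$$\|\widehat f-f^*\|^2\ge\big(\langle\widehat f,Z\rangle-\theta tb\big)^2 .$$

For any value of $\langle\widehat f,Z\rangle$, the right side averages to at least $t^2b^2$ over the two signs $\theta$. The Bayes risk is therefore at least $t^2b^2/2\ge MD\delta\eta/648$.

**Step 3: $\mathfrak M_{\rm est}(\Delta^L)\gtrsim M\min\{\delta,\sqrt{\log L/n}\}$.**

Let $X=Z$ be uniform on $\{\pm1\}^L$. Put

$$u=\tfrac18\min\{\delta,\sqrt{\log L/n}\},\qquad a=M/2,\qquad b^2=(a-u)u .$$

Then $Mu/4\le b^2\le M^2/16$. Take $g^{(l)}=a+bZ_l$. Under hypothesis $j\in[L]$, let $f^{(l)}=g^{(l)}-u\mathbf 1\{l=j\}$. These laws belong to $\mathcal P(g,\widehat\omega)$.

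For $l\ne j$ we have $\langle f^{(l)}-f^{(j)},f^{(j)}\rangle=u(a-u)-b^2=0$. Hence $f^*=a-u+bZ_j$, and the $L$ possible robust models are at pairwise distance $\sqrt2\,b$.

Let $\mathbb P_j$ be the law of the data under hypothesis $j$. Let $\mathbb P_0$ be the law when $f^{(l)}=g^{(l)}$ for all $l$. Then $\mathbb E_0(d\mathbb P_j/d\mathbb P_0)^2=e^{nu^2}\le L^{1/64}$. For any test $\psi$, two applications of the Cauchy–Schwarz inequality give

$$\frac1L\sum_j\mathbb P_j(\psi=j)\le\frac1L\sum_j\sqrt{L^{1/64}\,\mathbb P_0(\psi=j)}\le L^{-63/128}\le\frac34 .$$

Apply this to the test that selects the robust model nearest to $\widehat f$. The maximal risk is at least $b^2/8\ge Mu/32$.

**Step 4: $\mathfrak M_{\rm gap}(\Delta^L)\gtrsim M^2r$ and $\mathfrak M_{\rm est}(\Delta^L)\gtrsim M^2r^2$.**

Let $X\in\{1,2\}$. Take $f^{(1)}=g^{(1)}=M\mathbf 1\{X=1\}$, and $f^{(l)}=g^{(l)}=M\mathbf 1\{X=2\}$ for $l\ge2$. The two hypotheses are $\mathbf Q_X(X=1)=\pi=\frac12\pm\tau$, where $\tau\le1/4$.

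The robust model takes the values $M(1-\pi,\pi)$, and $q_1^*=1-\pi$. Consider $f$ with values $M(x_1,x_2)$, and put $y=x_1+x_2$. Its rewards $R_1,R_2$ under the first two sources satisfy $R_1-R_2=2M^2(\pi y-x_2)$. Therefore

$$\operatorname{Gap}(f)=\|f-f^*\|^2+(1-\pi)R_1+\pi R_2-\min(R_1,R_2)\ \ge\ \|f-f^*\|^2+\tfrac12M^2|\pi y-x_2| .$$

Moreover,

$$\|f-f^*\|^2\ge\tfrac14M^2\big\{(x_1-1+\pi)^2+(x_2-\pi)^2\big\}\ge\tfrac18M^2(y-1)^2 .$$

Summed over the two hypotheses, the squared errors are at least $M^2\tau^2$. The gaps sum to at least $M^2\tau\{(y-1)^2+|y|\}\ge\frac34M^2\tau$.

The Kullback–Leibler divergence between the two laws of $X$ is at most $64\tau^2/3$. Suppose that $m$ of the covariates are drawn from $\mathbf Q_X$, the others have a fixed law, and $\tau\le1/(8\sqrt m)$. Pinsker's inequality then bounds the total variation between the two data laws by $1/2$. The two maximal risks are thus $\gtrsim M^2\tau^2$ and $\gtrsim M^2\tau$. Two choices are available.

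- Take $\mathbf P_X^{(l)}=\mathbf Q_X$, $m=N+Ln$ and $\tau=(N+Ln)^{-1/2}/8$.
- Take $\mathbf P_X^{(l)}$ uniform, $m=N$ and $\tau=\min\{\eta,N^{-1/2}\}/8$. Here $|\omega^{(l)}-1|=2\tau\le\eta/4$.

Since $r\le\min\{\eta,N^{-1/2}\}+\sqrt2\,(N+Ln)^{-1/2}$, the claim follows.

Because $s\le\delta\eta+\min\{\delta,\sqrt{\log L/n}\}$, Steps 1–4 prove the lower bounds in Theorem 4.2.

**Step 5: $\mathfrak M_{\rm gap}(\mathcal H)\gtrsim Mw/\sqrt n$ for every $\mathcal H$, provided that $L\le n\delta^2$.**

We may assume that $w>0$. We center $\mathcal H$ at its Steiner point, for which the following holds.

**Lemma 3.** *There is $q_0\in\mathcal H$ such that $H(y)=\max_{q\in\mathcal H}(q_0-q)^\top y$ satisfies*

$$\mathbb P\{H(G+y)\ge w/2\}\ge1/30\qquad\text{for every }y\in\mathbb R^L .$$

The function $H$ is nonnegative and positively homogeneous. Let $X=Z$ be uniform on $\{\pm1\}^L$, put $a=M/4$, and take

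$$g^{(l)}=a\,(1+Z_l-q_0^\top Z),\qquad f^{(l)}=g^{(l)}+\theta_l .$$

Give $\theta$ the prior $N(0,\tau^2I_L)$, with $\tau=1/(64\sqrt n)$. By Markov's inequality, the event $\Omega_1=\{|\theta|_2\le\delta/8\}$ has probability at least $63/64$. On $\Omega_1$ the laws belong to $\mathcal P(g,\widehat\omega)$, and $a_\theta=a+q_0^\top\theta$ lies in $[a/2,3a/2]$.

For any function $f$, put $\mu=\mathbb Ef(Z)$ and $v=\mathbb E[f(Z)Z]$. Then $\langle f_q,f\rangle=a_\theta\mu+(q-q_0)^\top(\mu\theta+av)$, so

$$V(f)=2a_\theta\mu-\|f\|^2-2H(\mu\theta+av).$$

The function $f^\circ=a_\theta(1-\theta^\top Z/a)$ has $\mu\theta+av=0$. On $\Omega_1$, therefore,

$$V(f^*)\ge V(f^\circ)=a_\theta^2-(a_\theta/a)^2|\theta|_2^2\ge a_\theta^2-\delta^2 .$$

Since $\|f\|^2\ge\mu^2$, every $f$ satisfies

$$\operatorname{Gap}(f)+\delta^2\ge(\mu-a_\theta)^2+2H(\mu\theta+av)\qquad\text{on }\Omega_1 . \tag{A.4}$$

Now take $f=\widehat f$, so that $\mu$ and $v$ are functions of the data. Given the data, $\theta$ is Gaussian with covariance $\tau_1^2I_L$, where $\tau_1^2=\tau^2/(1+n\tau^2)\ge\tau^2/2$. If $\mu\ge a/4$, Lemma 3 shows that

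$$H(\mu\theta+av)\ge\mu\tau_1w/2\ge a\tau w/12$$

with posterior probability at least $1/30$. Hence the event

$$\Omega_2=\{\mu<a/4\}\cup\{H(\mu\theta+av)\ge a\tau w/12\}$$

has probability at least $1/30$, and $\mathbb P(\Omega_1\cap\Omega_2)\ge1/60$.

On $\Omega_1\cap\Omega_2$, the right side of (A.4) is at least $\min\{a^2/16,\ a\tau w/6\}$. This minimum equals $a\tau w/6$, because $\tau w\le\tau\sqrt L\le1/64$ and $a\ge1/4$. Taking the expectation over $\Omega_1$ gives

$$\mathfrak M_{\rm gap}(\mathcal H)+\delta^2\ge a\tau w/360 .$$

By Step 1, $\delta^2\le2\,\mathfrak M_{\rm gap}(\mathcal H)$, which proves the claim. Steps 1, 2 and 5 give the lower bound in Theorem 4.3. ∎

## Appendix B. Proofs of Lemmas

### B.1. Proof of Lemma 1

Projection is nonexpansive and $|\widehat Ap_t|_2^2\le L\|\widehat A\|_{\max}^2$. For $q\in\mathcal H$ this gives

$$|p_{t+1}-q|_2^2\le|p_t-q|_2^2-2\beta(p_t-q)^\top\widehat Ap_t+\beta^2L\|\widehat A\|_{\max}^2 .$$

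Summing over $t$ and using $|p_1-q|_2^2\le2$, we obtain

$$\frac1T\sum_{t=1}^T(p_t-q)^\top\widehat Ap_t\le\frac1{\beta T}+\frac{\beta L\|\widehat A\|_{\max}^2}2=\|\widehat A\|_{\max}\sqrt{\frac{2L}T}\le\gamma . \tag{B.1}$$

If $\widehat A=0$, the left side is zero with $T=1$. By convexity, $\mathcal E_q(\widehat f)\le T^{-1}\sum_t\mathcal E_q(g_{p_t})$. By (A.1) and (2.1),

$$\mathcal E_q(g_{p_t})\le\delta^2-\|f_{p_t}-f^*\|^2+2(p_t-q)^\top(A-\widehat A)p_t+2(p_t-q)^\top\widehat Ap_t .$$

Averaging over $t$ and applying (B.1) proves the lemma. ∎

### B.2. Proof of Lemma 2

Let $\phi(x)$ be the vector of values of an $L_2(\mathbf Q_X)$-orthonormal basis of the span of the $g^{(l)}$. Put $\Omega=\{x:|\phi(x)|_2^2\le m\}$. Since $\mathbb E_{\mathbf Q_X}|\phi|_2^2\le L$, we have $\mathbf Q_X(\Omega^c)\le L/m$.

Let $J_{ki}$ be the centered version of $W_{ki}\phi(X_{ki})\mathbf 1_\Omega(X_{ki})$, and put

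$$S_k=\Big|\frac1m\sum_iJ_{ki}\Big|_2^2,\qquad U_k=\frac1m\sum_i|W_{ki}|\,\mathbf 1_{\Omega^c}(X_{ki}).$$

For $h\in\mathcal S$, splitting according to $\Omega$ gives

$$|\xi_k(h)|-\frac{\|h\|^2}8\le\|h\|\sqrt{S_k}-\frac{\|h\|^2}8+2M(U_k+\mathbb EU_k)\le2S_k+2M(U_k+\mathbb EU_k). \tag{B.2}$$

The covariance of $J_{ki}$ is at most $2b^2I$, so $\mathbb ES_k\le2b^2L/m$. Also $\mathbb E|J_{ki}|_2^4\le32b^4mL$. The variables $|J_{ki}|_2^2$ and $J_{ki}^\top J_{kj}$, $i<j$, are pairwise uncorrelated, and $\mathbb E(J_{ki}^\top J_{kj})^2\le4b^4L$. Hence

$$\operatorname{Var}S_k\le m^{-4}\big(32b^4m^2L+8b^4m^2L\big)=40b^4L/m^2 .$$

Directly, $\mathbb EU_k\le2bL/m$ and $\operatorname{Var}U_k\le2b^2L/m^2$.

Any square-integrable variables $T_1,\dots,T_L$ satisfy

$$\mathbb E\max_kT_k\le\max_k\mathbb ET_k+\Big(\sum_k\operatorname{Var}T_k\Big)^{1/2}.$$

Thus $\mathbb E\max_kS_k\lesssim b^2L/m$ and $\mathbb E\max_kU_k\lesssim bL/m$. Substituting into (B.2) proves the lemma. ∎

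### B.3. Proof of Lemma 3

The support function of $\mathcal H$ is differentiable almost everywhere. Hence $q\mapsto q^\top G$ almost surely has a unique minimizer $q(G)$ over $\mathcal H$. Put $q_0=\mathbb E\,q(G)$, which belongs to $\mathcal H$. For every $y$,

$$\mathbb EH(G+y)\ge\mathbb E\big[(q_0-q(G))^\top(G+y)\big]=-\mathbb E\min_{q\in\mathcal H}q^\top G=w .$$

The function $H$ is $\rho_{\mathcal H}$-Lipschitz. Two points of $\mathcal H$ at distance $\rho_{\mathcal H}$ show that $w\ge\rho_{\mathcal H}/\sqrt{2\pi}$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}H(G+y)\le\rho_{\mathcal H}^2\le2\pi w^2$. Since $H\ge0$, the Paley–Zygmund inequality yields

$$\mathbb P\{H(G+y)\ge w/2\}\ge\frac{\{\mathbb EH(G+y)\}^2}{4\,\mathbb E[H(G+y)^2]}\ge\frac1{4(1+2\pi)}>\frac1{30}.\qquad∎$$
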